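# A Short Proof of the Convergence of Stochastic Search Algorithms to Finite ε-Pareto Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schütze, Laumanns, Coello Coello, Dellnitz and Talbi showed that an archive based on ε-dominance converges with probability one to a finite ε-Pareto set. Their theorem assumes a continuous injective objective map on a compact domain, that all weak Pareto points are Pareto points, and that the search almost surely visits every neighborhood in the domain. We give a short, self-contained proof under the same assumptions. The archive is written as a list whose entries can only improve. The list stops growing, its objective values converge, and the theorem follows from two closed conditions which pass from the sampled points to the whole domain. We also treat the authors' other archiving strategy and bound the sizes of both archives, correcting two of their statements about that other strategy.

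**Key-words:** multi-objective optimization, archiving, ε-dominance, almost sure convergence.

## 1 Introduction

The Pareto set of a continuous multi-objective problem is usually infinite, while a search algorithm can store only finitely many points. One therefore asks for a finite archive that dominates every feasible point up to a tolerance ε and, in the limit, consists of Pareto points.

Early convergence results such as [1, 6] give no such guarantee for archives of bounded size. In [4], bounded archives were constructed which ε-dominate all points generated so far. This settles the question for finite search spaces; see also [3] and the survey [5]. The continuous case was treated by Schütze, Laumanns, Coello Coello, Dellnitz and Talbi [9, 10] and developed further in [7, 8, 11].

The main result of [9] is its Theorem 3.5. Its proof first establishes the approximation quality, using uniform continuity, a finite cover of the Pareto set and a chain of three ε/3-dominances. To show that the limit is Pareto optimal, it introduces a max–min function measuring the gap to the Pareto set. It then invokes the sampling assumption repeatedly to produce improving points, and ends with a further argument by contradiction.

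The purpose of this paper is to prove the whole theorem without these devices. We use probability once, to see that the sampled points are dense. We then construct the limit first and check two conditions on it, one sampled point at a time. The first condition gives the approximation quality, both in the limit and after finitely many steps. The second gives optimality. Pareto points do not enter until the last lines.

Several ingredients come from earlier work.

- That an archive can keep covering all past candidates, and can remain undominated by them, goes back to [4]. The latter property is called *Pareto-subset* in [5].
- Chains of dominating points and the use of injectivity appear in [9, Theorem 3.5].
- The separation of newly added points is used in [9, Theorem 4.3] to bound the archive size. The slots of our list correspond to the leaf-to-root paths of the forest built there.
- A packing argument and histories of replaced points occur in the convergence proof of [7], for an archiver in which each replacement gains a fixed amount.

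Our contribution is the list formulation and the reduction of the theorem to two closed conditions. We know of no shorter proof. All theorem numbers and comments refer to version 2 of the report [9]; we have not compared the full texts of [8, 10, 11].

## 2 Background

Throughout, $Q\subset\mathbb R^n$ is nonempty and compact, $F=(f_1,\dots,f_k):Q\to\mathbb R^k$ is continuous, and the problem is

$$\min_{x\in Q}F(x). \tag{MOP}$$

For vectors, $v\le w$ and $v<w$ mean that the inequality holds in every component. We fix $\epsilon,\eta\in\mathbb R^k$ with $0<\eta<\epsilon$. The algorithms of [9] are the case $\eta=\epsilon/3$. (Factors other than $1/3$ also occur in later work, e.g., [11].)

**Definition 2.1** Let $x,y\in Q$.

(a) $x$ *dominates* $y$, written $x\prec y$, if $F(x)\le F(y)$ and $F(x)\ne F(y)$.

(b) $x$ *$\epsilon$-dominates* $y$, written $x\prec_\epsilon y$, if $F(x)\le F(y)+\epsilon$ and $F(x)\ne F(y)+\epsilon$.

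(c) $y$ is a *Pareto point* if no point of $Q$ dominates it. It is a *weak Pareto point* if no $z\in Q$ satisfies $F(z)<F(y)$.

**Definition 2.2** A set $A\subset Q$ is an *$\epsilon$-approximate Pareto set* if for each $x\in Q$ there is an $a\in A$ with $a\prec_\epsilon x$. If moreover $A$ consists of Pareto points, it is an *$\epsilon$-Pareto set*.

Limits of nonempty finite sets are taken in the Hausdorff distance

$$d_H(A,B)=\max\Big\{\max_{a\in A}\min_{b\in B}\|a-b\|,\ \max_{b\in B}\min_{a\in A}\|a-b\|\Big\}.$$

The search produces random finite sets $P_0,P_1,\ldots\subset Q$, whose elements we call *candidates*. The archive starts empty, and the candidates are offered to it one at a time, in any order within each $P_l$. We write $A_l$ for the archive after $P_l$ has been processed. As in [9], the only assumption on the search is

$$\forall x\in Q,\ \forall\delta>0:\qquad \mathbb P\big(\exists l:\ P_l\cap B_\delta(x)\neq\emptyset\big)=1, \tag{1}$$

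where $B_\delta(x)$ is the open ball of radius $\delta$ around $x$.

**Lemma 2.3** *If (1) holds, then with probability one the candidates are dense in $Q$.*

*Proof:* Intersect the countably many events in (1) for which $x$ lies in a fixed countable dense subset of $Q$ and $\delta$ is rational. ∎

## 3 The Algorithms

Both strategies of [9] accept a candidate $p$ by replacing the archive $A$ with

$$A\oplus p:=\{p\}\cup\{a\in A:\ p\not\prec a\}.$$

They differ in when they accept it. A rejected candidate leaves $A$ unchanged.

> **Algorithm 1** (*ArchiveUpdate1*, from [4])
> Set $A:=A\oplus p$ if no $a\in A$ satisfies $a\prec_\eta p$.

> **Algorithm 2** (*ArchiveUpdate2*, from [9])
> Set $A:=A\oplus p$ if no $a\in A$ satisfies $a\prec_\eta p$, or if $p\prec a$ for some $a\in A$.

We begin with the first strategy, which comes to rest after finitely many steps. The proof of the main theorem does not depend on this result.

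**Theorem 3.1** *Let $Q$ be compact, let $F$ be continuous, and let (1) hold. Under ArchiveUpdate1 there is, with probability one, an $l_0$ such that $A_{l_0}$ is an $\epsilon$-approximate Pareto set and $A_l=A_{l_0}$ for all $l\ge l_0$.*

*Proof:* Fix a run with dense candidates. A member is removed only in favor of a point dominating it. So a point that is $\eta$-dominated by some member of the archive keeps this property forever.

If $p$ is accepted and $q$ is accepted later, it follows that $p\not\prec_\eta q$, and hence $\|F(p)-F(q)\|_\infty\ge\min_i\eta_i$. As $F(Q)$ is bounded, there are only finitely many acceptances. Let $A$ be the final archive. Every candidate is $\eta$-dominated by a member at the end of its own turn, and thus by a member of $A$. The closed set $\bigcup_{a\in A}\{x\in Q: F(a)\le F(x)+\eta\}$ therefore contains all candidates, so it equals $Q$. Since $\eta<\epsilon$, the claim follows. ∎

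**Remark 3.2** Theorem 3.1 contains part (a) of [9, Theorem 3.2]. Part (b), as printed, says that the archive is constant from *any* index at which it is an $\epsilon$-approximate Pareto set. This is false.

Take $Q=[0,1]$, $F(x)=(x,1-x)$, $\epsilon=(3/2,3/2)$, $\eta=\epsilon/3$, $P_0=\{0\}$ and $P_1=\{1\}$, followed by any dense sequence. Then $A_0=\{0\}$ is an $\epsilon$-approximate Pareto set, but $A_1=\{0,1\}$ under both strategies. In particular, such an archive can still grow under ArchiveUpdate2, contrary to a step in the proof of [9, Theorem 3.5(b)]. The statement of that theorem is not affected.

We turn to the second strategy. We store its archive as a list of numbered *slots*, initially empty, and allow different slots to hold the same point. The list *covers* $x\in Q$ if some entry $a$ satisfies $F(a)\le F(x)+\eta$.

> **Algorithm 3** (*ArchiveUpdate2* as a list)
> 1. Overwrite with $p$ every entry that $p$ dominates.
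> 2. If the list does not cover $p$, append $p$ in a new slot.

**Lemma 3.3** *After each candidate, the set of entries of Algorithm 3 is the archive of Algorithm 2.*

*Proof:* Suppose both sets equal $A$ when $p$ is offered. If $p$ dominates a member of $A$, both algorithms produce $A\oplus p$. Otherwise nothing is overwritten, and no $a\in A$ has $F(a)=F(p)+\eta$. So $p$ is covered exactly when $a\prec_\eta p$ for some $a\in A$, and both algorithms add $p$ exactly when this fails. ∎

For $\eta=\epsilon/3$, the following theorem contains all of [9, Theorem 3.5].

**Theorem 3.4** *Let $Q$ be compact, let $F$ be continuous, and let (1) hold. Under ArchiveUpdate2 the following statements hold with probability one.*

*(a) $A_l$ is an $\epsilon$-approximate Pareto set for all sufficiently large $l$.*

*(b) $|A_l|$ is constant for all sufficiently large $l$.*

*(c) If $F$ is injective and every weak Pareto point is a Pareto point, then $A_l$ converges to a finite $\epsilon$-Pareto set $A_\infty$.*

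*Proof:* Fix a run with dense candidates. In each slot the value of $F$ can only decrease. Hence every candidate, being covered at the end of its own turn, stays covered forever.

*The limit.* If $p$ is appended and $q$ is appended later, then $F(p)\not\le F(q)+\eta$, since otherwise the slot opened by $p$ would cover $q$. Thus $\|F(p)-F(q)\|_\infty>\min_i\eta_i$. As $F(Q)$ is bounded, only finitely many slots are ever opened, say $N$. For large $l$ we have $A_l=\{a_1^l,\dots,a_N^l\}$, where $a_j^l$ is the entry of slot $j$. By monotonicity and compactness, $F(a_j^l)$ decreases to a limit $y_j\in F(Q)$.

*Two closed conditions.* We claim that every $x\in Q$ satisfies

$$y_j\le F(x)+\eta\quad\text{for some } j, \tag{2}$$

$$F(x)<y_j\quad\text{for no } j. \tag{3}$$

Each condition defines a closed subset of $Q$, so we may assume that $x$ is a candidate. Then (2) holds because $x$ stays covered.

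For (3), suppose $F(x)<y_j$. Then $x$ dominates every point that ever occupies slot $j$. This slot cannot exist at the end of the turn of $x$, because at that moment $x$ dominates no entry. Nor can it be opened later, because from then on $x$ is covered, and with it every point that $x$ dominates. This contradiction proves (3).

(a) For all large $l$ we have $F(a_j^l)<y_j+\epsilon-\eta$ for $j=1,\dots,N$. By (2), each $x\in Q$ then has a $j$ with $F(a_j^l)<F(x)+\epsilon$.

(b) Once the last slot has been opened, a point enters the archive only by overwriting all copies of some member. From then on the positive integers $|A_l|$ do not increase, so they become constant.

(c) A continuous injection on a compact set has a continuous inverse, so $a_j^l\to a_j^*:=F^{-1}(y_j)$. With $A_\infty:=\{a_1^*,\dots,a_N^*\}$ we get $d_H(A_l,A_\infty)\le\max_j\|a_j^l-a_j^*\|\to0$. By (2) and $\eta<\epsilon$, the set $A_\infty$ is an $\epsilon$-approximate Pareto set. By (3), its elements are weak Pareto points, and hence Pareto points. ∎

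**Remarks 3.5**

(a) Equality $y_j=F(x)+\eta$ in (2) is excluded by (3). So $A_\infty$ is even an $\eta$-Pareto set, which for the algorithm of [9] means an $\epsilon/3$-Pareto set.

(b) Without the two extra assumptions of Theorem 3.4(c), the proof still shows that $F(A_l)$ converges to $\{y_1,\dots,y_N\}$. Any choice of one preimage for each $y_j$ is an $\eta$-approximate Pareto set of weak Pareto points.

(c) The proof never requires a neighborhood to be visited after a prescribed time. This matters when $Q$ has isolated points, since (1) allows such a point to be generated only once.

## 4 Bounds on the Archive Sizes

Counting grid cells makes the above finiteness arguments quantitative. Let $m_i$ and $M_i$ be the minimum and maximum of $f_i$ on $Q$, and put

$$n_i:=\max\Big\{1,\Big\lceil\frac{M_i-m_i}{\eta_i}\Big\rceil\Big\}.$$

Split $[m_i,M_i]$ into $n_i$ disjoint intervals of length at most $\eta_i$, numbered $1,\dots,n_i$ from left to right. The products of these intervals are the *cells*. Counting cells, and mutually non-dominating cells, is a standard device; compare [2, 4].

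**Theorem 4.1** *Let $Q$ be compact and let $F$ be continuous. For every sequence of candidates and every $l$,*

*(a) $|A_l|\le\prod_{i=1}^k n_i-\prod_{i=1}^k(n_i-1)$ under ArchiveUpdate1;*

*(b) $|A_l|\le\prod_{i=1}^k n_i$ under ArchiveUpdate2.*

*Proof:* (a) No member of the archive dominates another, because dominated candidates are rejected and dominated members are removed. Let $p$ and $q$ be distinct members, with $q$ accepted while $p$ was present, so that $p\not\prec_\eta q$. If their images shared a cell, we would have $F(p)\le F(q)+\eta$. This would force $F(p)=F(q)+\eta$ and hence $q\prec p$. If the indices of their cells differed by a nonzero multiple of $(1,\dots,1)$, one would again dominate the other.

So each diagonal of the grid holds the image of at most one member. The diagonals correspond to their first cells, which are the cells with some index equal to $1$. There are $\prod n_i-\prod(n_i-1)$ of these.

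(b) If Algorithm 3 appends $p$ and later $q$, then $F(p)\not\le F(q)+\eta$, as seen above. So $F(p)$ and $F(q)$ lie in different cells, and there are at most as many slots as cells. ∎

**Remarks 4.2** Let $\eta=\epsilon/3$, and suppose that no objective is constant.

(a) Theorem 4.1(b) is the bound of [9, Theorem 4.3], and it rests on the same separation argument. For $k=2$, Theorem 4.1(a) implies the bound of [9, Theorem 4.1], because $\lceil r\rceil+\lceil s\rceil-1\le\lceil r+s\rceil$.

(b) For $\epsilon=(e,\dots,e)$ and $e\to0$, the bound in Theorem 4.1(a) has order $e^{1-k}$. The bound printed in [9, Theorem 4.1] has order $e^{-1}$, which cannot hold for $k\ge3$. To see this, let $F$ be the identity on the simplex $Q=\{x\in\mathbb R^k: x\ge0,\ \sum_i x_i=1\}$. If $a\prec_\epsilon x$, the numbers $a_i-x_i$ are at most $e$ and sum to zero, so $\|a-x\|_\infty\le(k-1)e$. Comparing $(k-1)$-dimensional volumes shows that every $\epsilon$-approximate Pareto set has at least $c_ke^{1-k}$ elements, for a constant $c_k>0$. Under (1), the archive almost surely becomes such a set, by Theorem 3.1.

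## 5 Conclusion and Future Work

We have reproved the convergence theorem of [9] under its original assumptions. The proof uses a packing argument, monotone convergence, and the fact that a closed set containing a dense set is the whole domain. It is deterministic apart from Lemma 2.3.

It would be interesting to know whether archivers with more involved acceptance rules, such as the gap-free strategies of [11], admit a similar list description and equally short proofs.
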